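# How to Learn a Star Without Its Center: Efficient Classification with Translated Starshaped Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification by starshaped polyhedral sets on a given simplicial fan when both the shape and the center of the star are unknown. For every polytopal fan we give a learning algorithm whose running time is polynomial in the number of maximal cones, with an exponent independent of the dimension. It works for all data distributions, needs no margin, and tolerates label noise. For arbitrary complete simplicial fans in $\mathbb R^d$ it loses a factor $2^{O(d)}$. If one-way functions exist, the number of cones cannot be replaced by the number of rays. We also show that fitting a star to data is much harder than learning it. Already for a polytopal fan with $d(d+1)$ maximal cones, deciding whether the 0/1-loss attains zero is $\exists\mathbb R$-complete, and its zero set can have the homotopy type of any finite simplicial complex.

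## 1 Introduction

Brandenburg and Jochemko [BJ25] proposed starshaped polyhedral sets as classifiers that lie between convex polyhedra and general piecewise linear models. If the fan and the center are fixed, their classifier is linear in its parameters and training is a convex program. If the center is free, convexity is lost, and they give a dataset whose perfect classifiers form a disconnected set. They leave open how the translation vector should be selected. In this article we determine what this parameter costs.

A direct method is to try every way in which a translated fan can distribute the data among its cones. For $m$ points and $k$ maximal cones in $\mathbb R^d$ this takes time $(mk)^{O(d)}$, and we know of no better earlier bound. General results on polyhedral classifiers do not help.

- The algorithm of Alman, Patel and Servedio [APS26] for functions of $h$ halfspaces takes time $2^{\sqrt d(\log d)^{O(h)}}$, and a star has $h>d$.
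- Lu [Lu26] treats two halfspaces in time $2^{O(\sqrt d)}$.
- Patel and Vempala [PV26] need convexity and a margin.

Our algorithm never locates the center. It computes $k$ translated cones, each containing a $1/k$ fraction of the data, such that one of them lies inside a cone of the true fan *wherever the center is*. On that cone the classifier is a halfspace.

The ingredients have known sources. Power diagrams with prescribed masses are due to Aurenhammer, Hoffmann and Aronov [AHA98], and a related transportation problem defines tropical medians [CJ24]. Our containment step is the maximum principle familiar from semi-discrete optimal transport. Learning one region at a time goes back to Rivest [Riv87].

We contrast this with minimizing the 0/1-loss. That fitting can be harder than learning was observed by Pitt and Valiant [PV88], and training neural networks is $\exists\mathbb R$-complete [AKM21, BHJ+23]. For stars we prove a universality theorem in the spirit of Mnëv [Mnë88].

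### 1.1 Our contributions

**Learning with an unknown center.** Translated stars on a polytopal simplicial fan with $k$ maximal cones can be learned in **time polynomial in $k$**, under every distribution and with bounded label noise (Theorem 3.4). Without noise, $\tilde O(kd/\varepsilon)$ examples suffice. For every complete simplicial fan the time is polynomial in $k$ and $2^d$.

**Cones versus rays.** With a known center, the number $n$ of rays governs the complexity. With an unknown center, **no algorithm polynomial in $n$** exists if there are one-way functions, even when the shape is known (Corollary 3.7).

**Geometry of the perfect classifiers.** Every bounded basic open semialgebraic set is homotopy equivalent to the set of perfect classifiers of some dataset, on a fan to which the polynomial-time learner applies (Theorem 4.1). Hence **every finite homotopy type** occurs, and exact fitting is **$\exists\mathbb R$-complete**.

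### 1.2 Limitations

The fan is part of the input. Some such assumption is necessary: every simplex is a star on a fan with $d+1$ maximal cones, and learning intersections of at most $d$ halfspaces is hard under lattice assumptions [KS09, Tie24].

The learned classifier is a list of polyhedral rules rather than a star. By Corollary 4.2 this cannot be avoided unless NP = RP.

We do not obtain a bound polynomial in $k$ alone for non-polytopal fans. For the kite fan, which has $2^d$ maximal cones, our running time is $2^{O(d)}$. We report no experiments.

## 2 Description of the model

### 2.1 Polyhedral geometry and stars

Let $\Delta$ be a complete simplicial fan in $\mathbb R^d$ with rational generators $v_1,\dots,v_n$ and maximal cones $C_1,\dots,C_k$. Note that $k>d$. For $a\in\mathbb R^n_{>0}$, let $f_a$ be the function that is linear on each cone and satisfies $f_a(v_i)=a_i$. Following [BJ25], the star with shape $a$ and center $t\in\mathbb R^d$ defines the classifier
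$$
c_{a,t}(x)=\begin{cases}0&\text{if } f_a(x-t)\le 1,\\ 1&\text{otherwise.}\end{cases}
$$
On each closed cone $C_j+t$, this classifier agrees with an affine halfspace.

**Definition 2.1.** The fan $\Delta$ is *polytopal* if it is the normal fan of a polytope, that is, if there are $u_1,\dots,u_k\in\mathbb R^d$ with
$$C_j=\{y:\langle u_j,y\rangle\ge\langle u_l,y\rangle\text{ for all } l\}.$$

The kite fans and Coxeter fans of [BJ25] are polytopal, and so is every complete simplicial fan in the plane. Except in Section 3.3, a fan is given by the list of its generators and maximal cones.

### 2.2 Learning and fitting

In the *learning problem*, independent points $x$ are drawn from an unknown distribution $\mathcal D$. Their coordinates, and those of the $v_i$, are rationals of at most $B$ bits. The label $y$ is $c_{a,t}(x)$ for unknown $(a,t)$, flipped with an unknown probability $\eta(x)\le\eta<1/2$.

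Given $\Delta,B,\eta,\varepsilon,\delta$, the learner must output an efficiently computable classifier $h$ which, with probability at least $1-\delta$, satisfies
$$\Pr[h(x)\ne y]\le\eta+\varepsilon .$$
For $\eta=0$ this is distribution-free PAC learning. If $\eta(x)=\eta$ for all $x$, as in the experiments of [BJ25], no classifier has error below $\eta$.

In the *fitting problem*, we are given a labeled dataset $X$ and must decide whether the set of perfect classifiers
$$\mathcal P(X)=\{(a,t)\in\mathbb R^n_{>0}\times\mathbb R^d: c_{a,t}(x)=y\text{ for all }(x,y)\in X\}$$
is nonempty. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$.

## 3 Learning a translated star

### 3.1 Geometry of translated cones

For a cone $C$ we have $C+s\subseteq C+t$ if and only if $t\in s-C$. This suggests the following notion.

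**Definition 3.1.** Let $Y$ be a multiset of $m$ points. A *$K$-cover* for $Y$ is a list of at most $K$ pairs $(C,s)$, with $C$ a maximal cone of $\Delta$ and $s\in\mathbb R^d$, such that

1. every $C+s$ contains at least $m/K$ points of $Y$, and
2. the reflected cones $s-C$ cover $\mathbb R^d$.

By (2), for every center $t$ some member satisfies $C+s\subseteq C+t$. A cover depends neither on the labels nor on the star. In general its members need different apexes, see Appendix A.

**Theorem 3.2.** *If $\Delta$ is polytopal, then every $Y$ has a $k$-cover, and it can be computed in polynomial time.*

The value $k$ is optimal. If the interior of each maximal cone contains $m/k$ points, then the member that serves $t=0$ contains at most $m/k$ points.

Without polytopality, repeated splitting at medians gives a weaker bound.

**Theorem 3.3.** *For every complete simplicial fan, every $Y$ has a $K$-cover with $K=27^dk^5$. It can be computed in time polynomial in $K$ and the input size.*

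### 3.2 The learning algorithm

The algorithm builds a list of rules, each consisting of a translated cone and a classifier. A point is labeled by the first rule whose cone contains it, and receives the label $1$ if there is none.

**Algorithm 1.** Set $U=\mathbb R^d$. While $U$ has non-negligible probability:

1. Sample points from $U$ and compute a $K$-cover for them.
2. For each member $(C,s)$, run a halfspace learner on examples from $U\cap(C+s)$.
3. Append the member and classifier with the smallest validation error to the list, and remove its cone $C+s$ from $U$.

The following is our main result.

**Theorem 3.4.** *Let $K=k$ if $\Delta$ is polytopal, and $K=27^dk^5$ otherwise. The learning problem for translated stars on $\Delta$ can be solved in time*
$$\operatorname{poly}\big(K,\,B,\,1/\varepsilon,\,\log(1/\delta)\big),$$
*where the polynomial depends on neither $\Delta$ nor $d$. For $\eta=0$, this is possible with $\tilde O(Kd/\varepsilon)$ examples.*

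Here $\tilde O$ hides powers of $\log(K/(\varepsilon\delta))$.

**Remark 3.5.** The proof applies to any classifier that agrees with a halfspace on each closed linear region of a tropical polynomial $\max_j(\langle u_j,x\rangle-\theta_j)$ with known exponents $u_j$ and arbitrary unknown coefficients $\theta_j$. The change needed is described at the end of Appendix B.3.

### 3.3 Cones versus rays

Consider the face fan of a simplicial polytope given by its $n$ vertices. If the center is known, a consistent shape can be found by linear programming and the VC dimension is $n$ [BJ25]. Learning then takes time polynomial in $n$, however many cones there are.

A translation, however, can hide a cryptographic key. The next construction adapts the encoding of circuits by linear programs [DLR79]. Long and Warmuth [LW94] proved hardness in this way for polytopes with unknown vertices.

**Theorem 3.6.** *Let $\Gamma(\alpha,\beta)$ be a NAND circuit with $N$ inputs and gates in total. In polynomial time one can compute*

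- *the $n$ vertices of a simplicial polytope in $\mathbb R^d$ with the origin in its interior, where $n,d=O(N)$, and*
- *affine maps $\alpha\mapsto x(\alpha)$ and $\beta\mapsto t(\beta)$,*

*such that, on the face fan generated by these vertices, $c_{\mathbf 1,t(\beta)}(x(\alpha))=\Gamma(\alpha,\beta)$ for all bit strings $\alpha,\beta$.*

**Corollary 3.7.** *If one-way functions exist, then translates of a simplicial polytope given by its $n$ vertices cannot be learned in time $\operatorname{poly}(n,B)$, even for $\eta=0$ and $\varepsilon=\delta=1/4$.*

## 4 Geometry of the perfect classifiers

Brandenburg and Jochemko show that $\mathcal P(X)$ is semialgebraic and can be disconnected [BJ25, Section 4.2]. We show that its homotopy type is unrestricted.

Identify $\mathbb R^d$ with $\mathbb R^{d+1}/\mathbb R\mathbf 1$, with coordinates indexed by $0,\dots,d$. Let $\Theta_d$ be the fan that records the smallest and the second smallest coordinate. Its maximal cones are
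$$C_{ji}=\{y: y_j\le y_i\le y_l\text{ for all } l\ne i,j\}=\operatorname{cone}(-e_j,\ e_l: l\ne i,j),\qquad i\ne j .$$
This is the normal fan of a truncated simplex, since $C_{ji}$ is the region where $-2y_j-y_i$ is largest. It has the $2d+2$ generators $\pm e_l$ and $d(d+1)$ maximal cones. By Theorem 3.4, its translated stars are learnable in time polynomial in $d$.

**Theorem 4.1.** *Let $r\ge2$, and let $S\subseteq(0,1)^r$ be the solution set in $\mathbb R^r$ of finitely many strict polynomial inequalities with rational coefficients. There are $d$, a number $\kappa>0$ and a rational dataset $X$ such that, for the fan $\Theta_d$, the map*
$$(a,t)\longmapsto \kappa^{-1}(t_1-t_0,\dots,t_r-t_0)$$
*is a surjection $\mathcal P(X)\to S$ and a homotopy equivalence. For inequalities of bounded degree, $X$ can be computed in polynomial time.*

**Corollary 4.2.** *For the fans $\Theta_d$ the following hold.*

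1. *Every finite simplicial complex is homotopy equivalent to some $\mathcal P(X)$.*
2. *The fitting problem is $\exists\mathbb R$-complete.*
3. *Unless* NP = RP, *no polynomial-time learner always outputs a translated star on $\Theta_d$ with rational parameters.*

## 5 Conclusion

On a polytopal fan, a star can be learned in time polynomial in the number of cones without selecting a center. This holds although the minimizers of the 0/1-loss can have arbitrary topology, and although deciding whether the loss vanishes is as hard as solving polynomial systems.

Two questions remain open. Does every complete simplicial fan admit covers of size polynomial in $k$? Can translated kites be learned in time polynomial in $d$?

## References

- [AHA98] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.
- [AKM21] M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. NeurIPS 2021.
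- [APS26] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.
- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
- [BHJ+23] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. NeurIPS 2023.
- [BJ25] M.-C. Brandenburg, K. Jochemko. How to learn a star: binary classification with starshaped polyhedral sets. NeurIPS 2025.
- [CJ24] A. Comăneci, M. Joswig. Tropical medians by transportation. *Math. Program.* 205, 2024.
- [DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
- [DLR79] D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.
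- [Dur83] A. Durfee. Neighborhoods of algebraic sets. *Trans. AMS* 276, 1983.
- [EC95] I. Emiris, J. Canny. A general approach to removing degeneracies. *SIAM J. Comput.* 24, 1995.
- [GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM* 33, 1986.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.
- [KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. System Sci.* 75, 2009.
- [Lu26] S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653.
- [LW94] P. Long, M. Warmuth. Composite geometric concepts and polynomial predictability. *Inform. and Comput.* 113, 1994.
- [Mnë88] N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
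- [PV26] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
- [PV88] L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM* 35, 1988.
- [Riv87] R. Rivest. Learning decision lists. *Machine Learning* 2, 1987.
- [Sho91] P. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, AMS, 1991.
- [Tie24] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.

## A Examples

**Example A.1 (The line).** For $d=1$, let $s$ be a median of $Y$. The rays $(-\infty,s]$ and $[s,\infty)$ form a $2$-cover: each contains half of the points, and one of them lies on a single side of $t$.

**Example A.2 (Kites in the plane).** Let $\Delta$ consist of the four quadrants and let $Y=\{(i,i):1\le i\le 8\}$. No translate of $\Delta$ has two points in every quadrant. However, each of
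$$\{x_1,x_2\le 2.5\},\quad \{x_1\ge2.5,\ x_2\le4.5\},\quad\{x_1\le 6.5,\ x_2\ge4.5\},\quad\{x_1,x_2\ge6.5\}$$
contains two points. Reversing all inequalities gives four quadrants that cover the plane, so this is a $4$-cover.

## B Proofs

### B.1 Proof of Theorem 3.2

Vectors $u_j$ as in Definition 2.1 are found by solving the linear system
$$\langle u_j,v_i\rangle=h_i\ \text{ for } v_i\in C_j,\qquad \langle u_j,v_i\rangle\le h_i-1\ \text{ for } v_i\notin C_j$$
in the unknowns $u_j,h_i$.

Let $Y=\{x^{(1)},\dots,x^{(m)}\}$ and solve the transportation problem
$$\max\sum_{i,j}\gamma_{ij}\langle u_j,x^{(i)}\rangle\quad\text{subject to}\quad\gamma\ge0,\quad\sum_j\gamma_{ij}=\frac1m,\quad\sum_i\gamma_{ij}=\frac1k .$$
An optimal dual solution consists of numbers $\varphi_i,\theta_j$ with $\varphi_i+\theta_j\ge\langle u_j,x^{(i)}\rangle$, with equality whenever $\gamma_{ij}>0$. Thus $\gamma_{ij}>0$ implies that $x^{(i)}$ lies in
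$$R_j(\theta)=\{x:\langle u_j-u_l,x\rangle\ge\theta_j-\theta_l\text{ for all } l\}.$$
Since $\gamma_{ij}\le1/m$, each $R_j(\theta)$ contains at least $m/k$ points.

The simplicial cone $C_j$ is defined by $d$ of the inequalities $\langle u_j-u_l,y\rangle\ge0$, say those with $l\in N_j$, and their normals are linearly independent. Define $s_j$ by
$$\langle u_j-u_l,s_j\rangle=\theta_j-\theta_l\qquad(l\in N_j).$$
Then $R_j(\theta)\subseteq C_j+s_j$, which proves condition (1).

Given $t$, choose $j$ maximizing $\theta_j-\langle u_j,t\rangle$. For $l\in N_j$,
$$\langle u_j-u_l,s_j-t\rangle=(\theta_j-\langle u_j,t\rangle)-(\theta_l-\langle u_l,t\rangle)\ge0 .$$
Hence $s_j-t\in C_j$, which proves condition (2). ∎

### B.2 Proof of Theorem 3.3

Let $\mu$ be the uniform probability measure on $Y$ and put $L=\lfloor3d+2\log_2k\rfloor$. For each maximal cone $C$ we use linear coordinates in which $C$ is the nonnegative orthant, and build a ternary tree.

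A node is a pair $(\nu,i)$ of a measure $\nu\le\mu$ and an index. The root is $(\mu,1)$. For $i\le d$, choose a median $h$ of the $i$th coordinate under $\nu$. Write $\nu=\nu^-+\nu^+$, where the two parts have equal mass and are supported on $\{x_i\le h\}$ and $\{x_i\ge h\}$ respectively. Atoms may be split. The children are
$$(\nu^-,i),\qquad(\nu^+,i),\qquad(\nu^+,i+1),$$
and passing to the last child records $s_i=h$.

Output $(C,s)$ for every node with index $d+1$ and depth at most $L$. The measure at such a node is supported in $C+s$ and has mass at least $2^{-L}\ge 1/K$. In total there are at most $k3^L\le K$ outputs.

Now fix $t$ and a cone $C$ with $\mu(C+t)\ge1/k$. Let $\rho$ be the fraction of the mass of $\nu$ that lies in $C+t$. Descend from the root as follows.

- If $t_i>h$, go to $(\nu^+,i)$. Since $\nu^-(C+t)=0$, this doubles $\rho$.
- If $t_i\le h$ and $\nu^+(C+t)<\frac14\nu(C+t)$, go to $(\nu^-,i)$. This multiplies $\rho$ by at least $3/2$.
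- Otherwise go to $(\nu^+,i+1)$. This multiplies $\rho$ by at least $1/2$ and records $s_i\ge t_i$.

The third case occurs at most $d$ times, and always $\rho\le1$. So the first two cases occur at most $\log_{3/2}(2^dk)\le2d+2\log_2k$ times. The path therefore reaches index $d+1$ within $L$ steps, and its output satisfies $s-t\in C$. ∎

### B.3 Proof of Theorem 3.4

**Without noise.** Draw $m$ examples once. In each round, compute a $K$-cover for the remaining points. Some member satisfies $C+s\subseteq C+t$, so the remaining points in it are separable by a halfspace. Find any member with this separability property, together with a separating halfspace, by linear programming. Append the rule and remove its points.

After at most $R=\lceil K\ln m\rceil+1$ rounds no point remains, and the list is consistent with the sample.

On $2m$ points, the translates of a simplicial cone cut out at most $(2m+1)^d$ subsets, and halfspaces cut out at most $(2m+1)^{d+1}$. Lists of $R$ rules therefore induce at most
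$$\Pi=\big(k(2m+1)^{2d+1}\big)^R$$
labelings. By [BEHW89], the probability that some consistent list has error above $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon m/2}$. This is at most $\delta$ for a suitable $m=\tilde O(Kd/\varepsilon)$.

**With noise.** We use the theorem of Diakonikolas, Gouleakis and Tzamos [DGT19]. For a halfspace under any distribution on $B$-bit points, with the noise of Section 2.2, it gives a classifier of error at most $\eta+\varepsilon$ in time $\operatorname{poly}(d,B,1/\varepsilon)$, with probability at least $2/3$.

Run at most $R=\lceil2K\ln(4/\varepsilon)\rceil$ rounds of Algorithm 1, as follows.

1. Estimate $\mathcal D(U)$ to within $\varepsilon/8$, and stop if the estimate is at most $3\varepsilon/8$. If we stop then $\mathcal D(U)\le\varepsilon/2$, and otherwise $\mathcal D(U)\ge\varepsilon/4$.
2. Compute a $K$-cover for $O(K^2(d+\log(kR/\delta)))$ points drawn from $\mathcal D$ conditioned on $U$. The translates of a simplicial cone have VC dimension $d$. By uniform convergence, every member has conditional probability at least $1/(2K)$.
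3. For each member, run the halfspace learner $O(\log(R/\delta))$ times on $U\cap(C+s)$ with accuracy $\varepsilon/6$, aborting runs that exceed its time bound. For a member with $C+s\subseteq C+t$ its hypotheses hold, so some run has conditional error at most $\eta+\varepsilon/6$.
4. Estimate all conditional errors to within $\varepsilon/6$ and select the smallest. The selected rule has error at most $\eta+\varepsilon/2$ on $U\cap(C+s)$.

All regions that we sample from have probability at least $\varepsilon/(8K)$, so rejection sampling is efficient. With polynomial sample sizes, all the statements above hold in all rounds with probability at least $1-\delta$.

Each round multiplies $\mathcal D(U)$ by at most $1-1/(2K)$, so $\mathcal D(U)\le\varepsilon/2$ at the end. The regions on which the selected rules are used are disjoint. The total error is therefore at most $(\eta+\varepsilon/2)+\varepsilon/2$. ∎

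For Remark 3.5, use the regions $R_j(\theta)$ of B.1 in place of the translated cones. If $\theta^*$ are the true coefficients and $j$ maximizes $\theta_j-\theta^*_j$, then $R_j(\theta)\subseteq R_j(\theta^*)$. For each $j$ these regions have prescribed facet normals and hence VC dimension less than $k$. The running time remains polynomial in $k$ and $d$.

### B.4 Proof of Theorem 3.6

Introduce a variable $0\le g_w\le1$ for every input and gate $w$. Require $g_w$ to equal the corresponding bit of $(\alpha,\beta)$ for inputs, and require $g_{\rm out}\le0$. For a gate $w=\mathrm{NAND}(w',w'')$ require
$$g_w+g_{w'}\ge1,\qquad g_w+g_{w''}\ge1,\qquad g_w+g_{w'}+g_{w''}\le2 .$$
With slack variables this reads $A\lambda=h(\alpha,\beta)$, $\lambda\ge0$. Here $A$ is an integer $d\times n_0$ matrix with $d,n_0=O(N)$, and $h$ is affine. Put $\epsilon=2^{-N-1}$.

If $\Gamma(\alpha,\beta)=0$, the true values give a solution $\lambda\in\{0,1\}^{n_0}$.

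Conversely, suppose $\lambda\ge0$ and $\|A\lambda-h\|_\infty\le\epsilon$. By induction along a topological order, the $i$th variable $g_w$ is within $(2^i-1)\epsilon$ of its true value. As $g_{\rm out}\le\epsilon$, this forces $\Gamma(\alpha,\beta)=0$.

Let $W$ consist of the columns of $2n_0A$ and the points $\pm\frac\epsilon2e_i$. If $\Gamma(\alpha,\beta)=0$, then $2h\in\operatorname{conv}W$. Taking midpoints shows that $\operatorname{conv}W$ contains the $\ell_1$-ball of radius $\epsilon/4$ around $h$. It also contains that ball around the origin.

As in [EC95], move the $i$th point of $W$ by $\rho(i,i^2,\dots,i^d)$. The orientation determinant of any $d+1$ points is a polynomial in $\rho$. Its coefficients have polynomial bit size, and its leading coefficient is a nonzero Vandermonde determinant. For a suitable $\rho=2^{-\operatorname{poly}(N)}$, the points are therefore in general position and have moved by less than $\epsilon/4$ in $\ell_1$-norm.

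Their convex hull $Q$ is simplicial, and its vertices are found by linear programming. Comparing support functions shows that its interior contains the origin and every $h(\alpha,\beta)$ with $\Gamma(\alpha,\beta)=0$. Every point of $Q$ is within $\ell_\infty$-distance $\epsilon$ of $\{A\lambda:\lambda\ge0\}$. Hence $h(\alpha,\beta)\in Q$ if and only if $\Gamma(\alpha,\beta)=0$.

On the face fan of $Q$ we have $Q=\{f_{\mathbf 1}\le1\}$. Take $x(\alpha)=h(\alpha,0)$ and $t(\beta)=h(0,0)-h(0,\beta)$. ∎

### B.5 Proof of Corollary 3.7

One-way functions give pseudorandom functions $\Gamma(\cdot,\beta)$ with circuits of polynomial size [HILL99, GGM86]. Apply Theorem 3.6 and give the learner the examples $(x(\alpha),\Gamma(\alpha,\beta))$ for uniform $\alpha$. With probability $3/4$ it returns a predictor of error at most $1/4$. This can be tested on fresh examples, and it is impossible for a random function. ∎

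### B.6 Proof of Theorem 4.1

The dimension $d>r$, with $d\ge4$, is fixed in Step 4. All constants in $O(\cdot)$ are absolute.

**Step 0: Strict inequalities suffice.** Let $M_0$ be the maximum of $f_a(x-t)$ over the points with label $0$, and $M_1$ the minimum over those with label $1$. Then $\mathcal P(X)=\{M_0\le1<M_1\}$. Put $\mathcal P^\circ=\{M_0<1<M_1\}$.

Multiply $a$ by a factor that moves linearly from $1$ to $2/(M_0+M_1)$. This deformation retracts both sets onto $\{M_0<M_1,\ M_0+M_1=2\}$ without changing $t$. So it suffices to treat $\mathcal P^\circ$.

**Step 1: Confining the center.** For all $i\ne j$ add the data points
$$x=-(d-\tfrac14)e_i\ \text{ with label }0,\qquad x'=x-\tfrac14e_j\ \text{ with label }1 .\tag{1}$$
We claim that every perfect classifier satisfies
$$\max_lt_l-\min_lt_l<\tfrac14 .\tag{2}$$
Suppose instead that $t_j$ is minimal and $t_l\ge t_j+\frac14$, and pick $i\notin\{j,l\}$. In $x'-t$, the coordinates $i$ and $l$ are both at most the coordinate $j$. So $x'-t$ lies in a maximal cone that has $e_j$ as a generator. Then
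$$f_a(x-t)=f_a(x'-t)+\tfrac14f_a(e_j)>1,$$
contradicting the label of $x$.

Put $x^{ji}=-2e_j-e_i$. Call $x^{ji}+\xi$ *admissible* if $i\le r$ and $\|\xi\|_\infty\le\frac14$. Under (2), such a point lies in $C_{ji}+t$. All further data points will be admissible.

**Step 2: New coordinates.** Write $p_l=f_a(e_l)$, $q_l=f_a(-e_l)$ and $P=\sum_lp_l$. On $C_{ji}$,
$$f_a(y)=\langle p,y\rangle-Py_i+(p_j+q_j)(y_i-y_j).$$
Set
$$\pi=\frac pP,\quad b_j=\frac{p_j+q_j}P,\quad z_j=t_j-t_0,\quad w_0=-\frac1P-\sum_l\pi_lz_l,\quad w_j=w_0+b_jz_j .$$
We use as coordinates
$$z=(z_1,\dots,z_r)\qquad\text{and}\qquad\omega=(\pi,b,w_0,w_{r+1},\dots,w_d),$$
where $\pi$ ranges over the hyperplane $\sum\pi_l=1$. For $1\le j\le r$, the symbol $w_j$ abbreviates $w_0+b_jz_j$.

The original parameters are recovered from $z_j=(w_j-w_0)/b_j$ for $j>r$ and $1/P=-w_0-\sum\pi_lz_l$. Thus $(a,t)\mapsto(z,\omega)$ is a homeomorphism onto the open set $\Omega$ on which $\pi>0$, $b>\pi$ and this expression for $1/P$ is positive.

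For an admissible point $x=x^{ji}+\xi$, substitution gives $(f_a(x-t)-1)/P=G_x$ under (2), where
$$
\begin{aligned}
G_x&=H^{ji}+\langle\pi,\xi\rangle-(1-b_j)\xi_i-b_j\xi_j,\\
H^{ji}&=1-2\pi_j-\pi_i+b_j+(1-b_j)z_i+w_j .
\end{aligned}\tag{3}
$$
Since $i\le r$, the function $G_x$ is **affine in $\omega$ for fixed $z$**.

Our *reference point* is $t=0$, $a^*=\frac1d\mathbf 1$. There $\pi_l=\frac1{d+1}$, $b_j=\frac2{d+1}$, $w_j=-\frac d{d+1}$, and all $H^{ji}$ vanish. The values of $f_{a^*}$ at the points (1) are $1-\frac1{4d}$ and $1+\frac{d-3}{4d}$.

**Step 3: Confining all parameters.** Let $\sigma=c_1/d^2$ for a small rational constant $c_1>0$. For each $i\le r$ and $j\ne i$, fix $l_0\notin\{i,j\}$. For each
$$\xi\in\{0,\ \tfrac18(e_l-e_{l'}),\ \tfrac18(e_l+e_j):\ l,l'\notin\{i,j\}\}$$
put $x=x^{ji}+\xi$, and add $x-\sigma e_{l_0}$ with label $0$ and $x+\sigma e_{l_0}$ with label $1$.

The corresponding strict inequalities say $|G_x|<\sigma\pi_{l_0}$. By (3), the functions $G_x$ here are
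$$H^{ji},\qquad H^{ji}+\tfrac18(\pi_l-\pi_{l'}),\qquad H^{ji}+\tfrac18(\pi_l+\pi_j-b_j),$$
and they all vanish at the reference point. We need two facts.

*(a) If $(z,\omega)$ satisfies these inequalities and $\pi>0$, then it lies in $\Omega$, satisfies (2), and classifies the points (1) strictly correctly.*

All the displayed functions are $O(\sigma)$. Therefore $\pi$, and then $b$, are within $O(\sigma)$ of their reference values. From $H^{j0}$ the same follows for $w_j$ with $j\ge1$. From
$$H^{di}-H^{d0}=\pi_0-\pi_i+(1-b_d)z_i$$
it follows for $z_i$ with $i\le r$, and then for $w_0=w_1-b_1z_1$.

The inverse formulas now give $z_j=O(d\sigma)$ for all $j$, and $p_l,q_l=(1+O(d\sigma))/d$. The function $f_{a^*}$ is $O(1)$-Lipschitz in the maximum norm. Hence the values at the points (1) differ from their reference values by $O(d\sigma)$. This is less than $\frac1{4d}$ if $c_1$ is small enough, which proves (a).

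*(b) For a small constant $c_2>0$, the inequalities hold whenever all coordinates of $(z,\omega)$ are within $c_2\sigma/d$ of the reference point.*

Indeed, each $G_x$ above involves a bounded number of coordinates, and $\sigma\pi_{l_0}\ge\sigma/(2d+2)$.

**Step 4: Encoding $S$.** We may assume that the defining polynomials of $S$ are nonzero. We first rewrite the inequalities by Horner's scheme.

Write a polynomial as $g(\zeta)=g(0)+\sum_i\zeta_ig^i(\zeta)$, assigning each nonconstant monomial to its first variable. Replace an inequality $\nu<g(\zeta)$ by
$$\nu<g(0)+\sum_i\mu_i\zeta_i,\qquad\mu_i<g^i(\zeta),$$
with a new variable $\mu_i$ for each nonzero $g^i$. Start from the inequalities $0<g(\zeta)$ defining $S$, recurse, and add the conditions $\zeta_i>0$.

The resulting system $\mathcal E$ is solvable in the new variables exactly when $\zeta\in S$. In that case each $\mu_i$ can be taken just below $g^i(\zeta)$. So there is a solution with all $|\mu|\le M$, where $M$ is one plus the largest $\ell_1$-norm of the coefficients of a defining polynomial.

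Give each new variable $\mu$ two private indices $j,j'>r+1$, and let $D\ge r+1$ be the largest index used. For a small rational $\kappa\in(0,\frac14]$, chosen in Step 5, substitute
$$\zeta_i=z_i/\kappa,\qquad\mu=(b_{j'}-b_j)/\kappa .$$
Write the condition $\zeta_i>0$ as $(1-b_{r+1})z_i>0$. This is equivalent under Step 3.

Call $x^{ji}$ and $x^{ji}+\kappa e_l$ *basic* if $i\le r$ and $j,l\le D$. List the basic points as $x_1,\dots,x_N$ and abbreviate $G_s=G_{x_s}$. By (3), the linear span of the $G_s$ contains:

- $\pi_l$ for $l\le D$, by taking $l\notin\{i,j\}$;
- $b_j$ for $j\le D$, by taking $l=j$;
- the constant $1$, by taking $l=i$;
- $(1-b_j)z_i=H^{ji}-H^{j0}+\pi_i-\pi_0$ for $r<j\le D$.

It therefore contains $\mu\zeta_i=\big((1-b_j)z_i-(1-b_{j'})z_i\big)/\kappa^2$. So every inequality of $\mathcal E$ has the form
$$\sum_sc_sG_s>0\tag{4}$$
for a nonzero rational vector $c$.

To impose (4) by data points, reserve for it $N$ new pairs of indices $l_s,l'_s>D$. The number of reserved indices does not depend on $\kappa$, and we let $d$ be the last of them. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $c^\perp$. For each $s$ with $c_s\ne0$, add the admissible point
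$$\tilde x_s=x_s-\tfrac18\sum_{s'}\Pi_{ss'}\big(e_{l_{s'}}-e_{l'_{s'}}\big),$$
with label $1$ if $c_s>0$ and label $0$ if $c_s<0$. By (3), the corresponding strict inequalities are
$$c_s(G_s-R_s)>0,\qquad\text{where } R=\tfrac18\,\Pi\,(\pi_{l_s}-\pi_{l'_s})_{s=1}^N\in c^\perp .\tag{5}$$

Summing (5) gives (4). Conversely, if (4) holds, then
$$R_s=G_s-\operatorname{sgn}(c_s)\,\frac{\sum_{s'}c_{s'}G_{s'}}{\|c\|_1}$$
defines a vector in $c^\perp$ that satisfies the inequalities in (5), and $|R_s|\le2\max_{s'}|G_{s'}|$. This vector is realized by setting
$$\pi_{l_s}=\tfrac1{d+1}+4R_s,\qquad \pi_{l'_s}=\tfrac1{d+1}-4R_s .\tag{6}$$
These coordinates occur neither in any $G_s$ nor in the conditions (5) for another inequality of $\mathcal E$.

**Step 5: Conclusion.** Let $X$ consist of the points from Steps 1, 3 and 4. By Step 1 and fact (a), the set $\mathcal P^\circ$ is given in the coordinates $(z,\omega)$ exactly by $\pi>0$, the inequalities of Step 3, and (5). It is open, and its fibers over $z$ are convex. Each of its points solves $\mathcal E$, so $z/\kappa\in S$.

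Conversely, let $\zeta\in S$, and choose a solution of $\mathcal E$ with all $|\mu|\le M$. Start at the reference point, set $z=\kappa\zeta$, and add $\kappa\mu$ to the coordinate $b_{j'}$ belonging to each $\mu$. Then all inequalities (4) hold and all $G_s$ are $O(\kappa M)$. Now apply (6), which preserves $\sum\pi_l=1$.

Every coordinate has moved by $O(\kappa M)$. For $\kappa=c_3\sigma/(dM)$ with a small rational constant $c_3$, fact (b) shows that the resulting point lies in $\mathcal P^\circ$.

Thus $\mathcal P^\circ$ projects onto $\kappa S$. Since it is open with convex fibers, a partition of unity gives a continuous section. The straight-line homotopy in each fiber retracts $\mathcal P^\circ$ onto this section, so the projection is a homotopy equivalence.

For bounded degree, $d$, the number of points and all bit sizes are polynomial in the input size. ∎

### B.7 Proof of Corollary 4.2

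(1) Let $\Sigma$ be a simplicial complex with vertices among $1,\dots,r$. Its geometric realization is the zero set of the proper, nonnegative, continuous semialgebraic function
$$\psi(\zeta)=\max\Big\{-\zeta_1,\dots,-\zeta_r,\ \Big|\sum_i\zeta_i-1\Big|,\ \sum_{F\notin\Sigma}\prod_{i\in F}\zeta_i\Big\}.$$
For such a function, $\{\psi<\epsilon\}$ is homotopy equivalent to $\{\psi=0\}$ for all sufficiently small $\epsilon>0$; see [Dur83] and [BCR98, Section 9.3]. For rational $\epsilon$ this set is bounded and defined by strict polynomial inequalities over $\mathbb Q$. Rescale it into $(0,1)^r$ and apply Theorem 4.1.

(2) Correct classification of a point is a disjunction, over the $d(d+1)$ cones, of systems of inequalities of degree at most two. So the fitting problem lies in $\exists\mathbb R$.

For hardness, it is $\exists\mathbb R$-complete to decide whether there is a planar point configuration with a prescribed nonzero orientation for every triple [Mnë88, Sho91]. This is a system of strict quadratic inequalities. It is invariant under translation and positive scaling, so we may require all coordinates to lie in $(0,1)$. Theorem 4.1 reduces it to the fitting problem in polynomial time.

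(3) Run such a learner on the uniform distribution on $X$ with $\varepsilon<1/|X|$, and check whether its output is perfect. This places the fitting problem in RP, and by (2) the problem is NP-hard. ∎
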